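# Relative Trajectory Balance is equivalent to Trust-PCL at every rollout length

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy objectives for fine-tuning sequential generative models score either complete trajectories, or short windows with the help of a critic. Relative Trajectory Balance (RTB) was recently shown to coincide with Trust-PCL when the latter uses a single window covering the whole trajectory. We extend this equivalence to arbitrary windows and to behavior distributions that need not be Markovian. The comparison depends on a coefficient $\rho$ that measures the correlation between past and future given the current state. With an optimal critic, horizon $T$ and rollout length $d$, the worst-case ratio of the Trust-PCL loss to the RTB loss is of order $(T/d)^{\frac{2}{\pi}\arcsin\rho}/(1-\rho)$, and our upper and lower bounds match up to universal constants. The losses are equal under a suitable correspondence when $\rho=0$, and the ratio is unbounded when $\rho=1$. As a consequence, we extend the change of trajectory measure lemma beyond Markovian data, with optimal dependence on the horizon.

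## 1 Introduction

Adapting a pretrained language or diffusion model to a reward is commonly posed as Reinforcement Learning (RL) with a KL penalty. Generative Flow Networks (GFlowNets; Bengio et al., 2021) treat a closely related sampling problem through balance conditions, and many of their objectives have been matched with RL objectives (Tiapkin et al., 2024; Deleu et al., 2024). In both fields, one must decide how much of a trajectory each term of the loss should see. Trajectory Balance (Malkin et al., 2022) and *Relative Trajectory Balance* (RTB; Venkatraman et al., 2024) use all of it. Sub-trajectory balance (Madan et al., 2023) and *Trust-PCL* (Nachum et al., 2018) use shorter windows, joined by a learned function of the state.

Deleu et al. (2025) proved that RTB is proportional to Trust-PCL when the only window is the complete trajectory. The critic then reduces to a scalar, and the two residuals agree on every trajectory. The algorithm of Nachum et al. (2018), however, has a rollout length $d$ and a critic at every state. Errors that cancel along a trajectory are invisible to RTB but may be visible to a short window. A small RTB loss therefore does not obviously leave any critic with a small Trust-PCL loss.

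In this paper, we determine when such a critic exists and how small its loss can be. We construct one critic that works for all choices of windows at once, under a condition on the behavior distribution that is also necessary. We then show that the resulting bound is optimal jointly in the horizon, the rollout length and the dependence in the data.

## 2 Background

We work in the setting of Deleu et al. (2025). A trajectory $\tau=(s_0,\dots,s_T,\bot)$ starts at a fixed state $s_0$ and has $N=T+1$ transitions, with $s_N=\bot$. States may be discrete or continuous, and include their time index. Rewards satisfy $\sum_{t=0}^T r(s_t,s_{t+1})=-\mathcal E(s_T)$ for an energy $\mathcal E$. Given a prior policy $\pi_{\mathrm{prior}}$ and a temperature $\alpha>0$, the target is $\pi^\star(\tau)\propto\pi_{\mathrm{prior}}(\tau)e^{-\mathcal E(s_T)/\alpha}$.

For a policy $P_\phi$ and a scalar $Z>0$, the RTB loss is $\mathcal L_{\mathrm{RTB}}=\frac12\mathbb E[\Delta_{\mathrm{RTB}}^2]$, where

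$$
\alpha\Delta_{\mathrm{RTB}}=-\alpha\log Z+\sum_{t=0}^T f_t,\qquad f_t=r(s_t,s_{t+1})+\alpha\log\frac{\pi_{\mathrm{prior}}(s_{t+1}\mid s_t)}{P_\phi(s_{t+1}\mid s_t)}. \tag{1}
$$

Expectations without a subscript are taken under the *behavior distribution* $\pi_b$, which can be any distribution over trajectories. We assume throughout that $\mathbb E[f_t^2]<\infty$.

### 2.1 Multi-step Trust-PCL

A *critic* is a function $V$ of the state with $V(\bot)=0$. Given nonnegative weights $w_{ij}$ on the windows $[i,j]$, $0\le i<j\le N$, the undiscounted Trust-PCL loss is

$$
\mathcal L_w(V)=\frac12\sum_{i<j}w_{ij}\,\mathbb E[\Delta_{i:j}^2],\qquad \Delta_{i:j}=-V(s_i)+V(s_j)+\sum_{t=i}^{j-1}f_t. \tag{2}
$$

We write $\mathcal L_w^\star$ for its infimum over critics with $V(s_0)=\alpha\log Z$. Like $\mathcal L_{\mathrm{RTB}}$, this is a function of $P_\phi$ and $Z$.

The *load* of transition $t$ is $\ell_t=\sum_{i\le t<j}w_{ij}$. We always scale $w$ so that $\max_t\ell_t=1$, and call $w$ *balanced* if every load equals $1$. Our bounds involve the total weight and the effective conductance between times $0$ and $N$:

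$$
n=\sum_{i<j}w_{ij},\qquad \Gamma(w)=\min\Big\{\sum_{i<j}w_{ij}(u_j-u_i)^2:\ u_0=0,\ u_N=1\Big\}.
$$

For balanced weights, $\sum w_{ij}(u_j-u_i)=1$, so $\Gamma(w)\ge1/n$ by the Cauchy–Schwarz inequality.

Deleu et al. (2025) consider the single window $w_{0N}=1$, which is the balanced weighting with $n=1$. *Sliding windows* of length $d\le T$ give weight $1/d$ to $[\max(a,0),\min(a+d,N)]$ for each $a=1-d,\dots,T$. They are balanced, with $n=1+T/d$, and we denote their optimal loss by $\mathcal L_d^\star$. The loss of Nachum et al. (2018, Eq. 23) keeps the windows with $a\ge0$. It is an instance of (2), as are the geometric weights of Madan et al. (2023).

### 2.2 Memory of the behavior distribution

Fix a time $1\le t\le T$. For square-integrable functions $g_u$, consider

$$
A=\sum_{u<t}g_u(s_u,s_{u+1}),\qquad B=\sum_{u\ge t}g_u(s_u,s_{u+1}),
$$

and put $A^\circ=A-\mathbb E[A\mid s_t]$ and $B^\circ=B-\mathbb E[B\mid s_t]$. The *memory* of $\pi_b$ is the smallest $\rho\in[0,1]$ such that

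$$
|\mathbb E[A^\circ B^\circ]|\le\rho\,\|A^\circ\|\,\|B^\circ\| \tag{3}
$$

for all $t$, $A$ and $B$, where $\|\cdot\|$ is the norm of $L^2(\pi_b)$.

Markovian behavior has $\rho=0$. So does every behavior distribution for an autoregressive model, since the state determines the past. When several paths lead to the same state, as in diffusion samplers, correlated exploration noise and replay buffers can give $\rho>0$.

On a finite state space, full support implies $\rho<1$. Otherwise, compactness would give $A^\circ=B^\circ\ne0$. Since any prefix ending at $s_t$ can be joined to any suffix starting there, this variable would be a function of $s_t$, and hence zero.

## 3 Equivalence between RTB and multi-step Trust-PCL

For $\rho<1$ and $n\ge1$, define

$$
\gamma=\frac2\pi\arcsin\rho,\qquad \kappa(n)=\frac{1+\rho}{1-\rho}\Big(\frac{2en}{\gamma}\Big)^{\gamma}\le\frac{11\,n^\gamma}{1-\rho}.
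$$

At $\rho=0$ we use the limiting value $\kappa(n)=1$. The inequality holds because $(2e/\gamma)^\gamma$ is increasing on $(0,1]$.

**Proposition 1** (Equivalence RTB – multi-step Trust-PCL). *Suppose that $\pi_b$ has memory at most $\rho<1$. For every $P_\phi$ and $Z$, there is a critic $\widehat V$ with $\widehat V(s_0)=\alpha\log Z$ such that, simultaneously for all balanced weights $w$,*

$$
\kappa(n)^{-1}\,\alpha^2\mathcal L_{\mathrm{RTB}}\ \le\ \mathcal L_w(\widehat V)\ \le\ \kappa(n)\,\alpha^2\mathcal L_{\mathrm{RTB}}. \tag{4}
$$

*For these weights, $\mathcal L_w(\widehat V)=\alpha^2\mathcal L_{\mathrm{RTB}}$ if $\rho=0$, and also if $n=1$, in which case no condition on $\rho$ is needed. For arbitrary weights,*

$$
\Gamma(w)\,\alpha^2\mathcal L_{\mathrm{RTB}}\ \le\ \mathcal L_w^\star\ \le\ \kappa(2n+1)\,\alpha^2\mathcal L_{\mathrm{RTB}}. \tag{5}
$$

The case $n=1$ is the proposition of Deleu et al. (2025). We construct the critic in Appendix A and prove the bounds in Appendix B. For sliding windows, they give

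$$
\frac{d}{T+d}\,\alpha^2\mathcal L_{\mathrm{RTB}}\ \le\ \mathcal L_d^\star\ \le\ \frac{22}{1-\rho}\Big(\frac Td\Big)^{\gamma}\alpha^2\mathcal L_{\mathrm{RTB}}. \tag{6}
$$

Since these inequalities hold for each policy, they also apply to policy classes that cannot represent $\pi^\star$. The next result, proved in Appendix C, shows that (6) is optimal up to universal constants.

**Proposition 2** (Optimality of the equivalence).

1. *For every $\rho\in[0,1)$ and $1\le d\le T-2$, there is an instance with memory at most $\rho$ in which*
$$
\mathcal L_d^\star\ \ge\ \frac1{128(1-\rho)}\Big(\frac Td\Big)^\gamma\alpha^2\mathcal L_{\mathrm{RTB}}>0.
$$
2. *For every $w$, the lower bound in (5) is attained by a Markovian instance with $\mathcal L_{\mathrm{RTB}}>0$. The same holds for the upper bound at $\rho=0$, provided that $\ell_t=1$ for some $1\le t\le T-1$.*
3. *Let $\pi_b$ be any behavior distribution with memory $\rho>0$, and let the rewards be zero. For each $\rho'\in[0,\rho)$, there are $P_\phi$, $Z$ and balanced weights with two windows such that $(1-\rho')\mathcal L_w^\star>\alpha^2\mathcal L_{\mathrm{RTB}}$. If $\rho=1$, then for every $d$, no finite multiple of $\mathcal L_{\mathrm{RTB}}$ bounds $\mathcal L_d^\star$ for all $P_\phi$ and $Z$.*

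For sliding windows, taking $u_t=t/N$ gives $\Gamma(w)\le d/N$, so part 2 also settles the left side of (6) up to a factor $2$. Part 3 concerns each behavior distribution separately. An exact correspondence for all policies and balanced weights exists if and only if $\rho=0$, and the losses in (6) are comparable if and only if $\rho<1$.

Earlier equivalences match objectives that use the same windows (Tiapkin et al., 2024; Deleu et al., 2024, 2025). Hu et al. (2026) relate each balance loss separately to the sampling error, and Brunswic (2026) compares the Hessians of detailed and trajectory balance. For Markovian behavior, our critic is $\widehat V(s_t)=\mathbb E[\sum_{u\ge t}f_u\mid s_t]$ for $t\ge1$. In that case, (4) is the classical martingale decomposition of the return, which Yuan et al. (2025) use for the same kind of residual. The difficulty lies in $\rho>0$, where this orthogonality is lost.

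Our tools for that case come from prediction theory and operator theory. Relating the angle between past and future to functions with values in a sector goes back to Helson and Szegő (1960); see Labuschagne and Xu (2013) for a noncommutative version. Power bounds for conditional bases were studied by McCarthy and Schwartz (1965) and Gurarii and Gurarii (1971). Examples based on power weights appear in Babenko (1948), Spijker et al. (2003) and Nikolski (2013). In basis theory, the decomposition into past and future is given. Here the two overlap in all functions of the current state, and choosing the critic amounts to dividing these overlaps consistently across time.

### 3.1 Revisiting the off-policy guarantees of RTB

A loss on complete trajectories might seem to need coverage of complete trajectories, which can cost a factor exponential in $T$. Jia et al. (2025) showed that coverage of single transitions suffices for Markovian data, and Yuan et al. (2025, Lemma 1) reduced the horizon factor to a linear one. Proposition 1 shows that RTB inherits this property from one-step Trust-PCL whenever $\rho<1$.

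Say that a distribution $\nu$ over trajectories is *$C$-covered* if, for every $t$, the law of $(s_t,s_{t+1})$ under $\nu$ is at most $C$ times its law under $\pi_b$.

**Proposition 3** (Change of measure without the Markov property). *If $\pi_b$ has memory at most $\rho<1$ and $\nu$ is $C$-covered, then*

$$
\mathbb E_\nu[\Delta_{\mathrm{RTB}}^2]\le CN\kappa(N)\,\mathbb E[\Delta_{\mathrm{RTB}}^2]\le\frac{11\,CN^{1+\gamma}}{1-\rho}\,\mathbb E[\Delta_{\mathrm{RTB}}^2]. \tag{7}
$$

*For $T\ge3$, the factor $N^{1+\gamma}/(1-\rho)$ is optimal up to a universal constant. This remains true for $C=2$ and Markovian $\nu$, with $(\mathbb E_\nu[\Delta_{\mathrm{RTB}}])^2$ on the left.*

To prove (7), use the critic $\widehat V$ and write $\alpha\Delta_{\mathrm{RTB}}=\sum_t\Delta_{t:t+1}$. The Cauchy–Schwarz inequality and coverage give $\alpha^2\mathbb E_\nu[\Delta_{\mathrm{RTB}}^2]\le CN\sum_t\mathbb E[\Delta_{t:t+1}^2]$. Now apply (4) with $w_{t,t+1}=1$. Optimality is proved in Appendix C.

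This yields a guarantee on sampling. The residual $\Delta_{\mathrm{RTB}}$ differs from $\log(\pi^\star(\tau)/P_\phi(\tau))$ by a constant, which cancels in the symmetric KL divergence, as in Hu et al. (2026). If $P_\phi$ and $\pi^\star$ are both $C$-covered, then

$$
\mathrm{KL}(P_\phi\,\|\,\pi^\star)+\mathrm{KL}(\pi^\star\,\|\,P_\phi)=\mathbb E_{\pi^\star}[\Delta_{\mathrm{RTB}}]-\mathbb E_{P_\phi}[\Delta_{\mathrm{RTB}}]\le\sqrt{8CN\kappa(N)\,\mathcal L_{\mathrm{RTB}}}.
$$

By data processing, the same bound holds for the marginal distributions of $s_T$.

## 4 Conclusion

The correspondence between RTB and Trust-PCL extends to the multi-step algorithm with a learned critic. It stays exact for Markovian behavior and for autoregressive models. For behavior with memory $\rho<1$, the worst-case cost of short windows is a power of $T/d$ with exponent $\frac2\pi\arcsin\rho$. The same exponent determines how well the RTB loss transfers to other trajectory distributions.

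These results compare undiscounted population losses. The critic is unrestricted and depends on $\pi_b$, and we make no claim about the paths followed by gradient descent. Accounting for the error of a parametrized critic is a natural next step.

## References

- W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.*, 1975.
- K. I. Babenko. On conjugate functions. *Dokl. Akad. Nauk SSSR*, 1948.
- E. Bengio, M. Jain, M. Korablyov, D. Precup, and Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
- L. Brunswic. Universality and convergence of generative flows. arXiv:2610.05490, 2026.
- T. Deleu, P. Nouri, N. Malkin, D. Precup, and Y. Bengio. Discrete probabilistic inference as control in multi-path environments. *UAI*, 2024.
- T. Deleu, P. Nouri, Y. Bengio, and D. Precup. Relative Trajectory Balance is equivalent to Trust-PCL. arXiv:2509.01632, 2025.
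- V. I. Gurarii and N. I. Gurarii. Bases in uniformly convex and uniformly smooth Banach spaces. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1971.
- H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 1960.
- R. Hu, Y. Chen, Z. Li, and L. Huang. Towards understanding the training of GFlowNets: A theoretical perspective. arXiv:2610.13711, 2026.
- Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.
- A. N. Kolmogorov and Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.*, 1960.
- L. E. Labuschagne and Q. Xu. A Helson–Szegő theorem for subdiagonal subalgebras with applications to Toeplitz operators. arXiv:1301.6863, 2013.
- K. Madan et al. Learning GFlowNets from partial episodes for improved convergence and stability. *ICML*, 2023.
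- N. Malkin, M. Jain, E. Bengio, C. Sun, and Y. Bengio. Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*, 2022.
- C. A. McCarthy and J. Schwartz. On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. *Comm. Pure Appl. Math.*, 1965.
- O. Nachum, M. Norouzi, K. Xu, and D. Schuurmans. Trust-PCL: An off-policy trust region method for continuous control. *ICLR*, 2018.
- N. Nikolski. Sublinear dimension growth in the Kreiss Matrix Theorem. *Algebra i Analiz*, 2013.
- S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 1978.
- M. N. Spijker, S. Tracogna, and B. D. Welfert. About the sharpness of the stability estimates in the Kreiss matrix theorem. *Math. Comp.*, 2003.
- D. Tiapkin, N. Morozov, A. Naumov, and D. Vetrov. Generative flow networks as entropy-regularized RL. *AISTATS*, 2024.
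- S. Venkatraman et al. Amortizing intractable inference in diffusion models for vision, language, and control. *NeurIPS*, 2024.
- Y. Yuan, F. Chen, Z. Jia, A. Rakhlin, and T. Xie. Trajectory Bellman residual minimization: A simple value-based method for LLM reasoning. arXiv:2505.15311, 2025.

# Appendix

## A Construction of the critic

In this section, we construct a critic whose window residuals are commuting projections of $S=\alpha\Delta_{\mathrm{RTB}}$.

Let $\mathcal H$ be the closed span, in real $L^2(\pi_b)$, of all functions of a single transition. Let $\mathcal P_t$ be the closed span using only transitions $u<t$, and $\mathcal F_t$ the closed span using only $u\ge t$. Thus $\mathcal P_0=\mathcal F_N=\{0\}$ and $\mathcal P_N=\mathcal F_0=\mathcal H$. Orthogonal complements are taken in $\mathcal H$. For $1\le t\le T$, the space $\mathcal V_t$ of square-integrable functions of $s_t$ lies in both $\mathcal P_t$ and $\mathcal F_t$.

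**Lemma 1.** *For $1\le t\le T$, we have $\mathcal P_t\cap\mathcal F_t=\mathcal V_t$. Moreover, $\operatorname{dist}(y,\mathcal F_t)\le\rho\|y\|$ for every $y\in\mathcal P_t^\perp$.*

*Proof.* By continuity, (3) holds for all $A\in\mathcal P_t\ominus\mathcal V_t$ and $B\in\mathcal F_t\ominus\mathcal V_t$. Hence

$$
\|A+B\|^2\ge(1-\rho)(\|A\|^2+\|B\|^2).
$$

This proves the first claim, and shows that $\mathcal P_t+\mathcal F_t$ is closed. Being dense, this sum equals $\mathcal H$.

A nonzero $y\in\mathcal P_t^\perp$ is orthogonal to $\mathcal V_t$, so $y=A+B$ with $A,B$ as above. Since $y\perp A$, we have $\|A\|^2=-\langle A,B\rangle\le\rho\|A\|\|B\|$, and

$$
\langle y,B\rangle=\|y\|^2=\|B\|^2-\|A\|^2\ge(1-\rho^2)\|B\|^2.
$$

The squared distance from $y$ to the line through $B$ is therefore $\|y\|^2-\|y\|^4/\|B\|^2\le\rho^2\|y\|^2$. ∎

We use the following completion theorem of Parrott (1978).

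> Let $\mathcal U\subset\mathcal K$ and $\mathcal W\subset\mathcal H$ be closed subspaces of Hilbert spaces, and let $q$ be the orthogonal projection onto $\mathcal W$. Suppose that $R':\mathcal U\to\mathcal H$ and $R'':\mathcal K\to\mathcal W$ have norm at most $\rho$, and that $qR'=R''|_{\mathcal U}$. Then there is $R:\mathcal K\to\mathcal H$ with $\|R\|\le\rho$, $R|_{\mathcal U}=R'$ and $qR=R''$.

The real case follows from the complex one by taking real parts. The next lemma is the usual derivation of the distance formula of Arveson (1975) from this theorem.

**Lemma 2.** *There is an operator $X$ on $\mathcal H$ with $\|I-X\|\le\rho$ and $X\mathcal P_t^\perp\subset\mathcal F_t$ for all $0\le t\le N$.*

*Proof.* By backward induction, we construct $R_t:\mathcal P_t^\perp\to\mathcal H$ with $\|R_t\|\le\rho$ and $y-R_ty\in\mathcal F_t$ for all $y\in\mathcal P_t^\perp$. For $t=N$ the domain is $\{0\}$.

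Given $R_{t+1}$, let $q$ be the orthogonal projection onto $\mathcal F_t^\perp$. Its restriction to $\mathcal P_t^\perp$ has norm at most $\rho$, by Lemma 1 if $t\ge1$ and because $q=0$ if $t=0$. For $y\in\mathcal P_{t+1}^\perp$ we have $qR_{t+1}y=qy$, since $\mathcal F_{t+1}\subset\mathcal F_t$. Parrott's theorem then extends $R_{t+1}$ to an operator $R_t$ of norm at most $\rho$ with $qR_ty=qy$ on $\mathcal P_t^\perp$. Finally, set $X=I-R_0$. ∎

Let $e_t$ be the orthogonal projection onto $\mathcal P_t^\perp$. The operator $e_tX|_{\mathcal P_t^\perp}$ is within $\rho<1$ of the identity, so it is invertible. Thus

$$
\Theta_t=X\big(e_tX|_{\mathcal P_t^\perp}\big)^{-1}e_t
$$

is a bounded projection with range $X\mathcal P_t^\perp\subset\mathcal F_t$ and kernel $\mathcal P_t$. The ranges decrease with $t$ and the kernels increase, so

$$
\Theta_t\Theta_u=\Theta_{\max(t,u)},\qquad\Theta_0=I,\qquad\Theta_N=0. \tag{8}
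$$

Put $B_t=\sum_{u\ge t}f_u$. For $1\le t\le T$, we have $B_t\in\mathcal F_t$ and $S-B_t\in\mathcal P_t$. The variable $B_t-\Theta_tS$ belongs to $\mathcal F_t$. It also equals $(S-\Theta_tS)-(S-B_t)$, which belongs to $\mathcal P_t$. By Lemma 1 it is a function of $s_t$, and we may define

$$
\widehat V(s_t)=B_t-\Theta_tS.
$$

The same formula gives $\alpha\log Z$ at $t=0$ and $0$ at $t=N$. For this critic, almost surely,

$$
\Delta_{i:j}=(\Theta_i-\Theta_j)S. \tag{9}
$$

**Remark.** Trajectories of variable, bounded length can be padded with $\bot$. In that case, we use only functions of $(s_t,s_{t+1})$ and of $s_t$ that vanish when $s_t=\bot$. Centering with respect to this smaller $\mathcal V_t$ leaves $B^\circ$ and the left side of (3) unchanged, and can only increase $\|A^\circ\|$. The construction and Appendix B therefore apply unchanged.

## B Proof of the equivalence

We first prove an estimate for triangular quadratic forms, then apply it to partitions of the trajectory and average over partitions. Let $\Sigma=\{z\in\mathbb C:|\arg z|\le\gamma\pi/2\}\cup\{0\}$. Complex inner products are linear in their first argument.

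**Lemma 3.** *Let $M$ be an operator on $\mathcal H$ whose complexification satisfies $\langle Mv,v\rangle\in\Sigma$ for all $v$. Suppose that $v_1,\dots,v_k\in\mathcal H$ satisfy $\langle Mv_j,v_l\rangle=0$ whenever $l<j$. Then*

$$
\Big\langle M\sum_jv_j,\sum_jv_j\Big\rangle\le\beta_k\sum_j\langle Mv_j,v_j\rangle,
$$

*where $\beta_k=(2ek/\gamma)^\gamma$, and $\beta_k=1$ if $\gamma=0$.*

*Proof.* The real polynomial $p(z)=\sum_{j\le l}\langle Mv_j,v_l\rangle z^{l-j}$ has degree at most $k-1$, and we must show that $p(1)\le\beta_kp(0)$. For $|z|=1$, it equals $\langle Mv(z),v(z)\rangle$ with $v(z)=\sum_jz^{-j}v_j$. Since $\Sigma$ is closed and convex, the Poisson formula shows that $p$ maps the closed unit disc into $\Sigma$.

If $p$ is constant, the claim is immediate. Otherwise, the open mapping theorem implies that $\gamma>0$ and that $p^{1/\gamma}$ is analytic with positive real part on the open disc. It is real at $0$, so its Herglotz representation gives

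$$
\max_{|z|=x}|p(z)|\le p(0)\Big(\frac{1+x}{1-x}\Big)^\gamma\qquad(0<x<1).
$$

The maximum principle for $p(z)/z^{k-1}$ on $|z|\ge x$ gives $p(1)\le x^{-(k-1)}\max_{|z|=x}|p(z)|$. Choose $x=(k-1)/(k-1+\gamma)$. Then $x^{-(k-1)}\le e^\gamma$ and $(1+x)/(1-x)\le2k/\gamma$. ∎

The disc $|z-1|\le\rho$ lies in $\Sigma$, so Lemma 3 applies to $M=X$. It also applies to $M=X^{-1}$, since $\langle X^{-1}v,v\rangle$ is the conjugate of $\langle Xu,u\rangle$ for $u=X^{-1}v$. For real $v$, we will use

$$
\langle Xv,v\rangle\ge(1-\rho)\|v\|^2,\qquad\frac{\|v\|^2}{1+\rho}\le\langle X^{-1}v,v\rangle\le\frac{\|v\|^2}{1-\rho}. \tag{10}
$$

The first and last inequalities follow directly from $\|I-X\|\le\rho$. For the middle one, scale so that $v=Xu=u-h$ with $\|u\|=1$ and $\|h\|\le\rho$. Then

$$
(1+\rho)\langle u,v\rangle-\|v\|^2=\rho+(1-\rho)\langle u,h\rangle-\|h\|^2\ge0.
$$

**Partitions.** Fix $0=t_0<\dots<t_k=N$, and put

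$$
\Pi_j=\Theta_{t_{j-1}}-\Theta_{t_j},\qquad x_j=\Pi_jS,\qquad Q=\sum_j\|x_j\|^2.
$$

By (9), $x_j$ is the residual of the $j$-th window, and $\sum_jx_j=S$. By (8), $\Pi_j$ is a projection whose range lies in $\mathcal P_{t_j}\cap X\mathcal P_{t_{j-1}}^\perp$. It vanishes on $\mathcal P_{t_{j-1}}$ and on $X\mathcal P_{t_j}^\perp$. We claim that

$$
\kappa(k)^{-1}\|S\|^2\le Q\le\kappa(k)\|S\|^2. \tag{11}
$$

For the lower bound, let $l<j$. Then $X^{-1}x_j\in\mathcal P_{t_{j-1}}^\perp$ and $x_l\in\mathcal P_{t_{j-1}}$, so $\langle X^{-1}x_j,x_l\rangle=0$. Lemma 3 and (10) give

$$
\frac{\|S\|^2}{1+\rho}\le\langle X^{-1}S,S\rangle\le\beta_k\sum_j\langle X^{-1}x_j,x_j\rangle\le\frac{\beta_kQ}{1-\rho}.
$$

For the upper bound, set $y_j=\Pi_j^*x_j$ and $y=\sum_jy_j$, so that $Q=\langle S,y\rangle$. Since $\Pi_j$ vanishes on $\mathcal P_{t_{j-1}}$, we have $y_j\in\mathcal P_{t_{j-1}}^\perp$. For $l<j$, it follows that

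$$
\langle Xy_j,y_l\rangle=\langle\Pi_lXy_j,x_l\rangle=0.
$$

To bound the diagonal terms, let $z_j=\Pi_jXy_j=Xy_j-\Theta_{t_j}Xy_j$. Then $y_j-X^{-1}z_j\in\mathcal P_{t_j}^\perp$, while $z_j\in\mathcal P_{t_j}$. Therefore

$$
\frac{\|z_j\|^2}{1+\rho}\le\langle X^{-1}z_j,z_j\rangle=\langle y_j,z_j\rangle=\langle x_j,\Pi_jz_j\rangle=\langle x_j,z_j\rangle.
$$

Hence $\|z_j\|\le(1+\rho)\|x_j\|$, and $\langle Xy_j,y_j\rangle=\langle z_j,x_j\rangle\le(1+\rho)\|x_j\|^2$. Lemma 3 and (10) now give

$$
(1-\rho)\|y\|^2\le\langle Xy,y\rangle\le\beta_k(1+\rho)Q.
$$

Thus $Q^2\le\|S\|^2\|y\|^2\le\kappa(k)\|S\|^2Q$, which completes the proof of (11).

**Balanced weights.** Balance means that $\sum_jw_{0j}=1$ and that $\sum_iw_{it}=\sum_jw_{tj}$ for $1\le t\le T$. Start a walk at $0$, and let it move from $i$ to $j$ with probability proportional to $w_{ij}$. By induction on $i$, it uses the window $[i,j]$ with probability $w_{ij}$. It therefore defines a random partition whose number $k$ of windows has mean $n$.

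Average (11) over this partition. Since $\kappa$ is concave and $1/\kappa$ is convex, Jensen's inequality gives (4). If $\rho=0$, then $\kappa=1$. If $n=1$, the only window is $[0,N]$, and $\Delta_{0:N}=S$ for every critic with $V(s_0)=\alpha\log Z$.

**Arbitrary weights.** Fix any critic with $V(s_0)=\alpha\log Z$, and write $\Delta_{0:0}=0$. On every trajectory, $\Delta_{i:j}=\Delta_{0:j}-\Delta_{0:i}$ and $\Delta_{0:N}=S$. The definition of $\Gamma$ gives $\sum w_{ij}\Delta_{i:j}^2\ge\Gamma(w)S^2$, which proves the lower bound in (5).

For the upper bound, we complete $w$ to balanced weights. For each $x\in(0,1)$, split the set of transitions $\{t:\ell_t<x\}$ into maximal runs, each of which is a window. Integrating over $x$ defines weights $w'$ with loads $1-\ell_t$. A run starts either at $0$ or at a time $t$ with $\ell_t<x\le\ell_{t-1}$, so

$$
\sum_{i<j}w'_{ij}\le1+\sum_{t=1}^T(\ell_{t-1}-\ell_t)_+\le1+\sum_{t=1}^T\sum_{i<t}w_{it}\le1+n.
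$$

Thus $w+w'$ is balanced, with total weight at most $2n+1$. Applying (4) to it and using $\mathcal L_w\le\mathcal L_{w+w'}$ finishes the proof of Proposition 1. ∎

## C Optimality of the constants

In this section, we prove Proposition 2 and the optimality claim of Proposition 3. All rewards are zero. The main examples are based on a covariance matrix obtained by modifying fractionally differenced noise.

**Lemma 4.** *For $m\ge2$ and $\rho\in[0,1)$, there are a positive definite $m\times m$ matrix $G$, a vector $c$ and a number $\sigma\ge m^\gamma$ with the following properties.*

- *(a) If $u$ is supported on $\{1,\dots,k\}$ and $v$ on $\{k+1,\dots,m\}$, then $(u+v)^\top G(u+v)\ge(1-\rho^2)\,v^\top Gv$.*
- *(b) $\sigma/2\le c_k\le\sigma$ for all $k$, and $c^\top Gc\le m\sigma$.*
- *(c) $G_{kk}\le1/(1-\rho^2)$ for all $k$, and $\operatorname{tr}G\ge m/(4(1-\rho^2))$.*

*Proof.* Let $J$ be the matrix with ones just above the diagonal and zeros elsewhere. Define the upper triangular matrix $U=(I-J)^\gamma$ by the binomial series. Write $U=H+K$, with $H$ symmetric and $K$ skew-symmetric. For $v\in\mathbb C^m$,

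$$
v^*Uv=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{i\omega})^\gamma\Big|\sum_lv_le^{-il\omega}\Big|^2d\omega\ \in\ \Sigma.
$$

This formula shows that $H$ is positive definite, that $\|H\|\le2$, and that $\|H^{-1/2}KH^{-1/2}\|\le\tan(\gamma\pi/2)$. Since $1+\tan^2(\gamma\pi/2)=1/(1-\rho^2)$, we get

$$
G_-:=U^\top H^{-1}U=H+K^\top H^{-1}K\ \preceq\ \frac{H}{1-\rho^2}=:G_+.
$$

With $D=G_+-G_-$, define

$$
c=G_-^{-1}\mathbf 1=\tfrac12(U^{-1}+U^{-\top})\mathbf 1,\qquad G=G_+-\frac{Dcc^\top D}{c^\top Dc},
$$

where the last term is omitted if $c^\top Dc=0$. By the Cauchy–Schwarz inequality, this term lies between $0$ and $D$. Hence $G_-\preceq G\preceq G_+$. Moreover, $c^\top Gc=c^\top G_-c=\sum_kc_k$.

For (a), triangularity gives $v^\top Uu=0$. Therefore

$$
v^\top Hv=v^\top U(u+v)\le(v^\top Hv)^{1/2}\big((u+v)^\top G_-(u+v)\big)^{1/2}.
$$

Combining this with $(1-\rho^2)G\preceq H$ and $G_-\preceq G$ proves (a).

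For (b), write $(1-z)^{-\gamma}=\sum_ib_iz^i$. The coefficients are nonnegative and nonincreasing, since $b_{i+1}=b_i(i+\gamma)/(i+1)$. Their partial sums satisfy

$$
\sigma_j:=\sum_{i=0}^jb_i=\prod_{i=1}^j\Big(1+\frac\gamma i\Big)\ge\prod_{i=1}^j\Big(1+\frac1i\Big)^\gamma=(j+1)^\gamma.
$$

Set $\sigma=\sigma_{m-1}$. We have $2c_k=\sigma_{k-1}+\sigma_{m-k}$. This is at most $2\sigma$, and it is at least $\sigma$ because the $b_i$ are nonincreasing. This proves (b).

For (c), the diagonal entries of $H$ equal $1$, which gives the first bound. The matrix $G_+-G$ has rank at most one and lies between $0$ and $G_+$, so

$$
\operatorname{tr}G\ge\operatorname{tr}G_+-\|G_+\|=\frac{m-\|H\|}{1-\rho^2}.
$$

Finally, $m-\|H\|\ge m/4$. For $m\ge3$ this follows from $\|H\|\le2$, and for $m=2$ from $\|H\|=1+\gamma/2$. ∎

**The Gaussian instance.** Let $m=\lceil T/(d+1)\rceil$, which is at least $2$ when $d\le T-2$. Mark the times $t_k=1+(k-1)(d+1)\le T$ for $k=1,\dots,m$. At time $t_k$, the state is a real number $\xi_k$. At all other times there is a single state.

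The prior draws each $\xi_k$ from $\mathcal N(0,1)$, and $P_\phi$ draws it from $\mathcal N(-c_k,1)$. The transition into time $t_k$ then contributes $\alpha(c_k\xi_k+c_k^2/2)$ to (1), and all other transitions contribute zero. Set $\log Z=\|c\|^2/2$, and let $\xi\sim\mathcal N(0,G)$ under $\pi_b$. Then

$$
\Delta_{\mathrm{RTB}}=c^\top\xi,\qquad\mathcal L_{\mathrm{RTB}}=\tfrac12c^\top Gc>0.
$$

To bound the memory, we use the theorem of Kolmogorov and Rozanov (1960): for two jointly Gaussian vectors, the largest correlation between square-integrable functions of each equals the largest correlation between linear functions. For any linear function $Y$ of $\xi_{>k}$, property (a) gives

$$
\operatorname{Var}(Y\mid\xi_{\le k})\ge(1-\rho^2)\operatorname{Var}(Y)\ge(1-\rho^2)\operatorname{Var}(Y\mid\xi_k).
$$

The first inequality bounds the linear correlations between $\xi_{\le k}$ and $\xi_{>k}$ by $\rho$. This proves (3) at unmarked times. The two inequalities together give the same bound between $\xi_{<k}$ and $\xi_{>k}$ under their Gaussian conditional law given $\xi_k$. Applying the theorem to that law, and then the Cauchy–Schwarz inequality over $\xi_k$, proves (3) at time $t_k$.

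**Proof of Proposition 2, part 1.** Fix any critic and any partition into windows of length at most $d$. Each window contains at most one marked time, endpoints included.

If $t_k$ is interior to a window, its residual is $\alpha c_k\xi_k$ plus a constant. If $t_k$ separates two windows, their residuals add up to $\alpha c_k\xi_k$ plus a constant. In both cases, the second moments of the windows containing $t_k$ sum to at least $\frac12\alpha^2c_k^2G_{kk}$.

Sliding windows are an average of such partitions. By (b) and (c),

$$
\frac{\mathcal L_d^\star}{\alpha^2\mathcal L_{\mathrm{RTB}}}\ge\frac{\sum_kc_k^2G_{kk}}{2\,c^\top Gc}\ge\frac{\sigma}{32(1-\rho^2)}\ge\frac{m^\gamma}{64(1-\rho)}.
$$

The claim follows from $m\ge T/(2d)$. ∎

**Optimality in Proposition 3.** Take the Gaussian instance with $d=1$, so that $m=\lceil T/2\rceil$. Under $\nu$, draw the $\xi_k$ independently from $\mathcal N(0,G_{kk})$ conditioned to be positive. Then $\nu$ is Markovian. It is $2$-covered, since each transition involves at most one $\xi_k$.

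Property (c) gives $\sum_k\sqrt{G_{kk}}\ge\sqrt{1-\rho^2}\,\operatorname{tr}G\ge m/(4\sqrt{1-\rho^2})$. Together with (b), this yields

$$
\frac{(\mathbb E_\nu[\Delta_{\mathrm{RTB}}])^2}{\mathbb E[\Delta_{\mathrm{RTB}}^2]}=\frac{2\big(\sum_kc_k\sqrt{G_{kk}}\big)^2}{\pi\,c^\top Gc}\ge\frac{m^{1+\gamma}}{32\pi(1-\rho^2)}.\qquad∎
$$

**Proof of Proposition 2, part 2.** For the lower bound, let the first transition choose one of two disjoint paths to $\bot$. Take $\pi_b$ and the prior uniform, and $P_\phi$ nonuniform. This behavior is Markovian, $\mathcal L_{\mathrm{RTB}}>0$, and each $s_t$ with $1\le t\le T$ determines the trajectory. We can therefore choose the critic so that $\Delta_{0:t}=u_tS$, where $u$ attains the minimum defining $\Gamma(w)$. Its loss is $\Gamma(w)\alpha^2\mathcal L_{\mathrm{RTB}}$.

For the upper bound, take $1\le t\le T-1$ with $\ell_t=1$. Let the states at times $t$ and $t+1$ be independent uniform signs $\varepsilon,\varepsilon'$ under both $\pi_b$ and the prior, with a single state at all other times. Let $P_\phi(\varepsilon'\mid\varepsilon)\propto e^{-\varepsilon\varepsilon'}$, let $P_\phi$ equal the prior elsewhere, and set $Z=\cosh1$. Then $\Delta_{\mathrm{RTB}}=\varepsilon\varepsilon'$, which is orthogonal to every function of a single state. Whatever the critic, each window containing transition $t$ has $\mathbb E[\Delta_{i:j}^2]\ge\alpha^2$. These windows have total weight $1$, so $\mathcal L_w^\star\ge\alpha^2/2=\alpha^2\mathcal L_{\mathrm{RTB}}$. ∎

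**Proof of Proposition 2, part 3.** Bounded functions are dense in $L^2$. We can therefore find a time $t$ and variables $A^\circ,B^\circ$ as in (3), built from bounded functions, with

$$
\|A^\circ\|=\|B^\circ\|=1,\qquad\mathbb E[A^\circ B^\circ]<-\rho'.
$$

Absorbing the conditional means into transitions $t-1$ and $t$, write $A^\circ=\sum_{u<t}g_u$ and $B^\circ=\sum_{u\ge t}g_u$ with bounded $g_u$. Starting from $h_N=1$, define

$$
h_u(s)=\mathbb E_{s'\sim\pi_{\mathrm{prior}}(\cdot\mid s)}\big[e^{-g_u(s,s')}h_{u+1}(s')\big],\qquad P_\phi(s'\mid s)=\pi_{\mathrm{prior}}(s'\mid s)\,\frac{e^{-g_u(s,s')}h_{u+1}(s')}{h_u(s)},
$$

and set $Z=h_0(s_0)$. By telescoping, $\Delta_{\mathrm{RTB}}=A^\circ+B^\circ$, so $\mathcal L_{\mathrm{RTB}}<1-\rho'$.

For any critic with $V(s_0)=\alpha\log Z$, there is a function $\eta$ such that $\Delta_{0:t}=\alpha(A^\circ+\eta(s_t))$ and $\Delta_{t:N}=\alpha(B^\circ-\eta(s_t))$. Both $A^\circ$ and $B^\circ$ have conditional mean zero given $s_t$, and so

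$$
\tfrac12\mathbb E[\Delta_{0:t}^2+\Delta_{t:N}^2]\ge\alpha^2.
$$

This proves the first claim, with $w_{0t}=w_{tN}=1$.

The sliding windows with $a\equiv t\pmod d$ form a partition that has $t$ as a cut point. It has at most $N$ windows, each of weight $1/d$. The Cauchy–Schwarz inequality and the last display give $\mathcal L_d^\star\ge\alpha^2/(dN)$. If $\rho=1$, letting $\rho'\to1$ makes $\mathcal L_{\mathrm{RTB}}$ arbitrarily small while this lower bound stays fixed. ∎
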